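\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\def\ex{{\rm E\,}}
\def\R{{\mathbb R}}
\def\cC{{\cal C}}
\def\cD{{\cal D}}
\def\cF{{\cal F}}
\def\cP{{\cal P}}
\def\cB{{\cal B}}

\begin{document}

\title{Deconvolution Models that are Equivalent\\ to Censoring Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Current status data with uniform observation times can be transformed, without
loss of information, into uniform deconvolution data. We ask which other
deconvolution models on $\R^d$ are equivalent to an independent censoring model.
For noise with convex support the answer is that the noise must be uniform on a
parallelohedron, a convex body that tiles space by lattice translations. The
answer is the same if the hidden variable is confined to an arbitrarily small
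ball, its density is smooth, and only asymptotic equivalence with possibly
different sample sizes is required. For arbitrary noise we characterize
equivalence on the whole space, and we show that a current status model is a
deconvolution model only if its observation times are uniform. A bivariate
example is worked out.
\end{abstract}

\section{Introduction}

Let $X$ be an unobservable random vector with unknown distribution $F$ on a
known non-empty open set $S\subset\R^d$. There are two standard ways of observing
it imperfectly. In a {\em deconvolution model} we see $V=X+Z$, where the noise
$Z$ is independent of $X$ and has a known density $k$. In a {\em censoring
model} we see $(T,\Delta)$, where $T$ is independent of $X$ and has a known
distribution, and $\Delta=\phi(X,T)$. Here $\phi$ is any known Borel function,
and $T$ and $\Delta$ take values in any standard Borel spaces. Thus $T$ cuts
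$S$ into {\em cells}, the level sets of $\phi(\cdot,T)$, and $\Delta$ tells us
which cell contains $X$.

The simplest example is the current status model, with $\Delta=1_{[X\le T]}$.
Other examples are interval censoring with any number of inspections,
multivariate current status data, and choice experiments, in which $X$ is a
vector of valuations, $T$ a vector of prices and $\Delta$ the good that is
bought.

The two kinds of model sometimes coincide. Van Es and Graafland (2017) base
their density estimator for current status data on $[0,1]$ on the transformation
$V=T+1-\Delta$. If $T$ is uniform, then $V$ is distributed as $X$ plus uniform
noise. This relation goes back to an exercise in Groeneboom and Wellner (1992,
p.~61). Bene\v{s}ov\'a, Van Es and Tegelaar (2011) give its bivariate version,
with noise uniform on a square. Groeneboom and Jongbloed (2025) show that
uniform deconvolution on a longer interval is interval censoring with equally
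spaced inspections. In each case estimators and limit theorems pass from one
model to the other.

These papers construct equivalences for particular noise densities. We are not
aware of earlier work on the converse question: for which $k$ is there an
equivalent censoring model? Since a censored observation only says that $X$ lies
in some set, one expects that $k$ has to be uniform on a set $K$. This may also
seem sufficient, since the observation then says exactly that $X\in V-K$. We
show that it is not. Among convex sets in the plane, for instance, only
parallelograms and centrally symmetric hexagons will do. The sets $V-K$ have to
fit together into partitions of $S$, and they have to do so with the right
frequencies. For convex $K$ this forces a tiling of the whole space, however
small $S$ is.

Section \ref{const} gives the transformation for a general lattice and the
characterization for noise with convex support. It also shows that all other
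noise of this kind stays at a positive Le Cam distance from all censoring models
at all sample sizes. Section \ref{general} treats arbitrary noise, first on the
whole space and then for current status data. Section \ref{example} contains an
example, and Section \ref{proofs} the proofs of the theorems.

\section{Construction and results}\label{const}

\subsection{A transformation of lattice censored data}

We write $|K|$ for Lebesgue measure. A Borel set $K$ with $0<|K|<\infty$ is a
{\em tile} if countably many of its translates partition $\R^d$ up to null sets.
A convex body is a compact convex set with interior points. It is a {\em
parallelohedron} if it tiles with a lattice of translations. Up to combinatorial
type there is one parallelohedron for $d=1$, and there are two for $d=2$ and five
for $d=3$.

The next lemma is the easy direction of our problem. For uniform $T$ it is the
known principle of subtractive dithering in lattice quantization, see Zamir and
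Feder (1996).

\begin{lem}\label{transformation}
Let $\Gamma$ be a lattice in $\R^d$ and let the Borel set $K_0$ contain exactly
one point of each coset of $\Gamma$. Let $T$ have a density $q$ that vanishes
outside $K_0$, and let $\Delta$ be the unique $\gamma\in\Gamma$ with
$T+\gamma-X\in K_0$. Then $V=T+\Delta$ determines $(T,\Delta)$ and has density
\begin{equation}\label{gdens}
g(v)=\bar q(v)\,P(X\in v-K_0),\qquad \bar q(v)=\sum_{\gamma\in\Gamma}q(v-\gamma).
\end{equation}
If $T$ is uniform on $K_0$, then $V$ is distributed as $X+Z$ with $Z$ uniform on
$K_0$.
\end{lem}

\noindent{\bf Proof}\\
The map $(t,\gamma)\mapsto t+\gamma$ is a bijection from $K_0\times\Gamma$ to
$\R^d$. For a Borel set $U$,
$$
P(V\in U\,|\,X=x)=\sum_{\gamma\in\Gamma}\int 1_U(t+\gamma)1_{K_0}(t+\gamma-x)q(t)dt
=\int_U\bar q(v)1_{K_0}(v-x)dv.
$$
Now integrate over $x$. For uniform $T$ we have $\bar q=1/|K_0|$.\hfill$\Box$\\

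For $K_0=[0,1)$ and $S=(0,1)$ this is Lemma 2.1 of Van Es and Graafland (2017),
with the two values of $\Delta$ interchanged.

\subsection{Equivalence of the two models}

Let $\cD^n$ denote the experiment of $n$ independent deconvolution observations,
and $\cC^N$ that of $N$ independent observations from a censoring model $\cC$.
Let $\cF$ be a class of distributions on $S$. The Le Cam distance
$\rho_\cF(\cD^n,\cC^N)$ is the infimum of all $\epsilon$ with the following
property. Each of the two samples can be transformed, by a Markov kernel not
depending on $F$, into a sample whose law is within total variation distance
$\epsilon$ of the law of the other, for all $F\in\cF$. See Le Cam and Yang
(2000).

We call the models {\em exactly equivalent} if such kernels exist with $n=N=1$
and $\epsilon=0$, for all $F$ on $S$. We call them {\em asymptotically
equivalent} over $\cF$ if
$$
\rho_\cF(\cD^n,\cC^{N_n})\to0
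$$
for some sequence of sample sizes $N_n$. Exact equivalence implies asymptotic
equivalence. We use two conditions.

\medskip
\noindent{\bf Condition F}

There is a distribution $\mu$ on $S$ with an almost everywhere positive density
on $S$, such that for every $a\in C_c^\infty(S)$ with $\int a\,d\mu=0$ the class
$\cF$ contains $(1+\theta a)d\mu$ for all $\theta$ in a neighbourhood of zero.

\medskip
\noindent{\bf Condition K}

The set $\{k>0\}$ is convex up to a null set.

\medskip
\noindent Condition F holds for a H\"older or Sobolev ball of densities of any
order, provided it contains a positive density of norm less than its radius.
Condition K holds for all log-concave densities and all positive densities.

\subsection{Noise with convex support}

Our main theorem says that Lemma \ref{transformation} produces all the noise
densities for which there is an equivalence of any kind. Note that statement
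(iii) does not involve $S$ or $\cF$.

\begin{thm}\label{main}
Under Conditions F and K the following statements are equivalent.
\begin{itemize}
\item[(i)] There are a censoring model and a one-to-one Borel function of
$(T,\Delta)$ that is distributed as $X+Z$ for every $F$ on $S$.
\item[(ii)] The deconvolution model is asymptotically equivalent over $\cF$ to
some censoring model.
\item[(iii)] The noise is uniformly distributed on a parallelohedron.
\end{itemize}
\end{thm}

For other noise one might still hope to approximate the deconvolution model by
letting the censoring mechanism change with the sample size. If $F$ is
unrestricted this is impossible, and finitely many support points suffice to see
it.

\begin{thm}\label{gap}
Let Condition K hold and let $k$ not be the uniform density on a
parallelohedron. Then $S$ contains a finite set $A$ such that, for the class
$\cF_A$ of all distributions on $A$,
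$$
\inf_{\cC}\ \inf_{n,N\ge1}\ \rho_{\cF_A}(\cD^n,\cC^N)>0.
$$
The first infimum is over all censoring models.
\end{thm}

\begin{rem}{\rm
For noise uniform on any set $K$, the random set $V-K$ is a coarsening at random
of $X$. Gill, Van der Laan and Robins (1997) observed that such a coarsening need
not come from a partition drawn independently of $X$, and Gill and Gr\"unwald
(2008) describe all coarsenings at random of a finite set. Theorem \ref{gap}
shows that the distinction matters in ordinary models. Noise that is uniform on
a disc or a regular octagon gives a coarsening at random that cannot be
approximated by independent censoring.}
\end{rem}

\begin{rem}{\rm
Venkov (1954) and McMullen (1980) proved that a convex tile is a
parallelohedron. Kolountzakis, Lev and Matolcsi (2023) reach the same conclusion
when the complement of the body is only tiled by a positive measure of
translates. Both results start from a covering of all of $\R^d$. For small $S$
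we have no such covering, and no cell is a whole translate. Lemma \ref{local}
below gives the local version that is needed here.}
\end{rem}

\section{General noise densities}\label{general}

We now drop Condition K. If nothing is known about the location of $X$, there is
again a complete answer.

\begin{thm}\label{global}
Let $S=\R^d$, let Condition F hold and let $k$ be any density. The following
statements are equivalent.
\begin{itemize}
\item[(i)] The deconvolution model is exactly equivalent to some censoring model.
\item[(ii)] It is asymptotically equivalent over $\cF$ to some censoring model.
\item[(iii)] The noise is uniformly distributed on a tile.
\end{itemize}
\end{thm}

\begin{rem}{\rm
Here Lemma \ref{transformation} no longer covers all cases. Greenfeld and Tao
(2024) constructed tiles in high dimension that have no periodic tiling, and
OpenAI (2026) reports one for $d=3$. Noise that is uniform on such a tile is
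equivalent to censoring. The proof shows that the cells then form a tiling, so
they cannot come from a randomly shifted periodic grid.}
\end{rem}

Let us return to current status data. If $q$ is not uniform, then (\ref{gdens})
differs from a convolution by the factor $\bar q$. No other transformation or
choice of noise removes this factor, even asymptotically.

\begin{thm}\label{cs}
Let $S=(0,1)^d$ and let Condition F hold. Consider the current status model in
which $T$ has distribution $Q$ on $S$ and $\Delta$ records for each coordinate
whether $X_i\le T_i$. It is asymptotically equivalent over $\cF$ to a
deconvolution model, with any noise density, if and only if $Q$ is uniform.
\end{thm}

\begin{rem}{\rm
Condition K cannot be omitted from Theorem \ref{main}. Take $S=(0,1)$ and noise
uniform on $K=[0,1]\cup[2,4]$. An observation in $(0,2)$ or in $(2,3)\cup(4,5)$
is a current status observation with uniform $T$, and an observation in $(3,4)$
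is uninformative. So this is a censoring model. But $K$ is not a tile, since its
gap could only be filled by $K+1$, which overlaps $K$. We do not classify the
noise densities with non-convex support that give a censoring model on a bounded
set $S$.}
\end{rem}

\section{A bivariate example}\label{example}

Let the noise be uniform on the hexagon
$$
K=\{z\in\R^2:\ |z_1|\le1,\ |z_2|\le1,\ |z_1-z_2|\le1\}.
$$
It has area three and tiles with the lattice $\Gamma$ generated by $(2,1)$ and
$(1,2)$. Let $S=(0,1/2)^2$. Regard $X$ as a consumer's valuations of two goods
and $t\in S$ as their prices. The gains from buying nothing, the first good and
the second good are $Y_0=0$, $Y_1=X_1-t_1$ and $Y_2=X_2-t_2$. For the vertices
$p_0=(-1,-1)$, $p_1=(1,0)$ and $p_2=(0,1)$, formula (\ref{gdens}) gives
$$
3g(t+p_j)=P(Y_j=\max_iY_i),\qquad 3g(t-p_j)=P(Y_j=\min_iY_i).
$$
The $p_j$ are congruent modulo $\Gamma$. If $T$ is congruent to $t+p_0$, then
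$\Delta$ reports the best of the three options. If $T$ is congruent to $t-p_0$,
it reports the worst. As in the univariate model we get two inversion formulas
for the distribution function,
$$
F(t)=3g(t+p_0)\qquad\mbox{and}\qquad F(t)=1-3g(t+p_1)-3g(t+p_2).
$$

Now replace $K$ by the triangle with vertices $p_0,p_1,p_2$. Let $A$ consist of
the points $x_j=x+\epsilon p_j$, where $x$ and $0<\epsilon<2/5$ are such that
$A\subset S$. Two of the triangles $x_j+K$ share a fraction $(1-\epsilon)^2$ of
their area, and all three share a fraction $(1-2\epsilon)^2$. If $X=x_1$, the
observation therefore leaves exactly $x_1$ and $x_2$ possible with probability
$2\epsilon-3\epsilon^2$. If $X=x_0$, it identifies $x_0$ with the smaller
probability $2\epsilon^2$. Under censoring this cannot happen, because $\{x_0\}$
is a cell whenever $\{x_1,x_2\}$ is one. By the first part of Section
\ref{proofgap}, these three points serve as the set $A$ of Theorem \ref{gap}.
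For general $K$ our proof finds $A$ by compactness and gives no bound on its
size.

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{main}}\label{proofmain}

A parallelohedron differs by a null set from a set $K_0$ as in Lemma
\ref{transformation}, so (iii) implies (i). Statement (i) gives exact
equivalence and hence (ii). It remains to prove that (ii) implies (iii).

We start with a comparison of Fisher information, valid for any non-degenerate
distribution $\mu$. Let $\Pi$ be the conditional distribution of $X$ given one
deconvolution observation, when $X$ has law $\mu$. Expectations are taken under
$\mu$. Let $a$ be bounded with $\mu(a)=\int a\,d\mu=0$, and put
$dF_\theta=(1+\theta a)d\mu$ for $|\theta|\sup|a|<1$. Under $F_\theta$ the
observation has density $1+\theta\Pi(a)$ with respect to its law under $\mu$.
Define
\begin{align*}
I(\theta,a)&=\ex\frac{\Pi(a)^2}{1+\theta\Pi(a)},\\
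h_n^2(\theta,a)&=\frac12\,\ex\Big(\sqrt{1+(\theta+n^{-1/2})\Pi(a)}
-\sqrt{1+\theta\Pi(a)}\Big)^2 .
\end{align*}
Define $\tilde\Pi$, $\tilde I$ and $\tilde h_n$ in the same way for the
censoring model. By bounded convergence, $nh_n^2\to I/8$ and
$n\tilde h_n^2\to\tilde I/8$.

The Hellinger distance is not increased by Markov kernels, and its square is at
most the total variation distance. So the Hellinger distances between the sample
laws under two members of $\cF$ differ by at most $2\sqrt{\rho_\cF}$ in the two
experiments. For $F_\theta$ and $F_{\theta+n^{-1/2}}$ their squares are
$1-(1-h_n^2)^n$ and $1-(1-\tilde h_n^2)^{N_n}$. The first tends to $1-e^{-I/8}$.
Since $\tilde h_n\to0$, it follows that $\rho_\cF\to0$ implies
\begin{equation}\label{hell}
N_n\tilde h_n^2(\theta,a)\to I(\theta,a)/8,
\end{equation}
provided that $\cF$ contains these distributions. The bound
$\tilde h_n^2=O(1/n)$ is uniform over censoring models. So (\ref{hell}) also
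holds along subsequences, with a censoring model that depends on $n$.

Call a sequence of bounded functions $a_1,a_2,\ldots$ {\em separating} if
$\mu(a_j)=0$ for all $j$ and the integrals of the $a_j$ determine a probability
measure on $S$. For such a sequence
\begin{equation}\label{informative}
I(0,a_j)>0\quad\mbox{for some }j.
\end{equation}
Otherwise $\Pi=\mu$ almost surely. Then $x+Z$ would have the same law for
$\mu$-almost all $x$, which is impossible for non-degenerate $\mu$.

Now assume (ii) and take $\mu$ from Condition F. There is a separating sequence
in $C_c^\infty(S)$. Indeed, take $b_1,b_2,\ldots$ in $C_c^\infty(S)$ that
determine finite signed measures, take $b_0\in C_c^\infty(S)$ with $\mu(b_0)=1$,
and put $a_j=b_j-\mu(b_j)b_0$. For $j$ as in (\ref{informative}) we also have
$\tilde I(0,a_j)>0$, since otherwise $\tilde h_n(0,a_j)=0$, against
(\ref{hell}). Hence $N_n/n$ tends to some $c\in(0,\infty)$, and (\ref{hell})
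gives
\begin{equation}\label{info}
I(\theta,a)=c\,\tilde I(\theta,a)
\end{equation}
for every finite linear combination $a$ of the $a_j$ and all $\theta$ near zero.

Fisher information does not determine an experiment in general, see Pollard
(2011). Our models, however, are linear in $F$. This will let us recover the law
of the posterior, which describes an experiment by Blackwell (1953).

Let $\cB_\mu$ be the Polish space of Borel subsets of $S$ modulo $\mu$-null
sets, with distance $\mu(C\triangle C')$. We call $\emptyset$ and $S$ {\em
trivial}. A {\em test function} is a non-negative Borel function on $\cB_\mu$
that vanishes at the trivial sets. The next lemma is proved in Section
\ref{proofcells}.

\begin{lem}\label{cells}
Let $\mu$ be a distribution on a Borel set $S\subset\R^d$. Suppose that
(\ref{info}) holds, with a fixed $c>0$, for every $a$ in the linear span of a
separating sequence and all $\theta$ near zero. Then we have the following.
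\begin{itemize}
\item[(a)] For almost every $v$ there are $\kappa(v)>0$ and $C_v\in\cB_\mu$ with
$k(v-x)=\kappa(v)1_{C_v}(x)$ for $\mu$-almost all $x$.
\item[(b)] Almost surely, the cells of $T$ that have positive measure form a
partition $\cP$ of $S$ modulo $\mu$.
\item[(c)] For every test function $\psi$,
\begin{equation}\label{cellid}
\int\psi(C_v)\kappa(v)dv=c\,\ex\sum_{C\in\cP}\psi(C).
\end{equation}
\end{itemize}
\end{lem}

Since $S$ is open, $|S\cap(S+y)|>0$ for every $y\in S-S$. Hence (a) and Fubini's
theorem give
\begin{equation}\label{flat}
k(z)k(z')\big(k(z)-k(z')\big)=0\quad\mbox{for almost all $(z,z')$ with }z-z'\in S-S.
\end{equation}
So $k$ is almost everywhere constant on every sufficiently small ball inside the
convex set of Condition K. By connectedness it is almost everywhere constant on
that set. A convex set of finite positive volume is bounded. Thus $k=1_K/|K|$
almost everywhere, for a convex body $K$, and we may take $C_v=(v-K)\cap S$ and
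$\kappa(v)=1/|K|$.

The geometric part of the argument is the following lemma, proved in Section
\ref{prooflocal}.

\begin{lem}\label{local}
Let $L$ be a convex body and $D$ an open ball. Let $\nu$ be a distribution on
$D$ that gives positive mass to every non-empty open subset of $D$. Suppose that
there are $\lambda>0$ and a random countable partition $\cP$ of $D$ modulo $\nu$
such that
\begin{equation}\label{localid}
\ex\sum_{C\in\cP}\psi(C)=\lambda\int\psi\big((v+L)\cap D\big)dv
\end{equation}
for every test function $\psi$ on $\cB_\nu$. Then $L$ is a parallelohedron.
\end{lem}

Take an open ball $D\subset S$ and let $\nu=\mu(\cdot|D)$. If $\psi$ is a test
function on $\cB_\nu$, then $C\mapsto\psi(C\cap D)$ is one on $\cB_\mu$. By
(\ref{cellid}), the partition that $\cP$ induces on $D$ satisfies
(\ref{localid}) with $L=-K$ and $\lambda=1/(c|K|)$. So $-K$, and therefore $K$,
is a parallelohedron.\hfill$\Box$

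\subsection{Proof of Lemma \ref{cells}}\label{proofcells}

For small $\theta$ we have
$$
I(\theta,a)=\sum_{r=2}^\infty(-\theta)^{r-2}\,\ex\Pi(a)^r,
$$
and likewise for $\tilde I$. Hence $\ex\Pi(a)^r=c\,\ex\tilde\Pi(a)^r$ for all
$r\ge2$. Put $s=(\Pi(a_j))_{j\ge1}$ and $\tilde s=(\tilde\Pi(a_j))_{j\ge1}$.
Substitute $a=\sum u_ja_j$ and compare coefficients of the resulting polynomials
in $u$. We find that every mixed moment of $s$ of order at least two is $c$
times that of $\tilde s$.

Both sequences lie in a compact product of intervals. By the Stone--Weierstrass
theorem,
$$
\ex s_j^2\chi(s)=c\,\ex\tilde s_j^2\chi(\tilde s)
$$
for all continuous $\chi$, and hence for all non-negative Borel $\chi$. So the
law of $s$ is $c$ times that of $\tilde s$ on each set $\{s_j\ne0\}$, and thus
away from the origin. The map $\Pi\mapsto s$ is Borel and injective, so it has a
Borel inverse by the Lusin--Souslin theorem. It sends $\mu$ to the origin.
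Therefore
\begin{equation}\label{post}
\ex\Psi(\Pi)=c\,\ex\Psi(\tilde\Pi)
\end{equation}
for every non-negative Borel function $\Psi$ with $\Psi(\mu)=0$.

With $g(v)=\int k(v-x)\mu(dx)$ we have $\Pi(dx)=k(V-x)\mu(dx)/g(V)$, so
$\Pi\ll\mu$. The distributions that are absolutely continuous with respect to
$\mu$ form a Borel set. Hence (\ref{post}) gives $\tilde\Pi\ll\mu$ almost
surely. But $\tilde\Pi$ is almost surely concentrated on the observed cell
$\{x:\phi(x,T)=\Delta\}$. So the cell containing $X$ has positive measure almost
surely, which is (b). These cells correspond to the atoms of the conditional law
of $\Delta$ given $T$, and can thus be enumerated measurably. Given $T$, we have
$\tilde\Pi=\mu(\cdot|C)$ with probability $\mu(C)$, for $C\in\cP$.

The map $C\mapsto\mu(\cdot|C)$ is continuous and injective on
$\cB_\mu\setminus\{\emptyset\}$. So its image and its inverse are Borel. By
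(\ref{post}), $\Pi$ also lies in this image almost surely. This gives (a), where
we take $C_v=\emptyset$ if $g(v)=0$. Finally, $g(v)=\kappa(v)\mu(C_v)$, so (c) is
(\ref{post}) with $\Psi(\mu(\cdot|C))=\psi(C)/\mu(C)$.\hfill$\Box$

\subsection{Proof of Lemma \ref{local}}\label{prooflocal}

For $d=1$ every convex body is a parallelohedron, so let $d\ge2$. We use two
classical theorems, both of which can be found in Gruber (2007). Minkowski's
theorem states that a convex polytope with interior points, in dimension at
least two, is determined up to translation by the outer normals and the volumes
of its facets. The theorem of Venkov (1954) and McMullen (1980) states that a
centrally symmetric convex polytope with centrally symmetric facets is a
parallelohedron if each of its $(d-2)$-dimensional faces is parallel to at most
six facets.

\medskip
\noindent{\em Step 1. A random tiling of the ball.}
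Write $\tau(v)=(v+L)\cap D$, regarded as an element of $\cB_\nu$. It is
non-trivial if and only if $D$ meets the boundary of $v+L$, that is, if and only
if $v$ belongs to the bounded open set
$$
B=D-\partial L.
$$
Let $W$ be uniform on $B$, and let $R(C,\cdot)$ be a regular conditional
distribution of $W$ given $\tau(W)=C$. Given $\cP$, draw a point $v_C$ from
$R(C,\cdot)$ for each non-trivial $C\in\cP$. Let $\Lambda$ be the set of these
points.

Apply (\ref{localid}) to the test function that equals
$R(C,\{v:\tau(v)\ne C\})$ at non-trivial $C$. This shows that almost surely
$\tau(v_C)=C$ for all these cells. The test function $R(C,U)$ then gives
\begin{equation}\label{intensity}
\ex\#(\Lambda\cap U)=\lambda|U|\quad\mbox{for Borel sets }U\subset B.
\end{equation}
In particular $\Lambda$ is almost surely finite.

If $\Lambda$ is not empty, then all cells of $\cP$ are non-trivial. The bodies
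$v+L$, $v\in\Lambda$, which we call the pieces, then cover $D$, because the
uncovered part is open and $\nu$-null. For the same reason their interiors do
not overlap inside $D$. Taking $U=D-p$ in (\ref{intensity}) we also see that
\begin{equation}\label{seen}
P(v+p\in D\mbox{ for some }v\in\Lambda)>0\quad\mbox{for every }p\in\partial L.
\end{equation}

\medskip
\noindent{\em Step 2. The body is a polytope.}
Let $p\in\partial L$, and fix a realization of $\Lambda$ and a point $v$ as in
(\ref{seen}). For every other $w\in\Lambda$, the separation theorem gives a
closed half-space $H_w$ that contains $(v+L)\cap D$ and whose interior misses
$(w+L)\cap D$. A point of $D$ that is interior to all $H_w$ can only be covered
by $v+L$. Taking closures, we get
$$
(v+L)\cap D=D\cap\bigcap_{w\ne v}H_w.
$$
So $L$ coincides with a polyhedron near $p$, and some neighbourhood of $p$
contains only finitely many extreme points of $L$. By compactness $L$ is a
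polytope.

\medskip
\noindent{\em Step 3. The polytope and its facets are centrally symmetric.}
The signed sums of face volumes in this step are Hadwiger's functionals, which
M\"urner (1975) applied to tilings of the whole space. Here (\ref{intensity})
takes the place of an average over a large region.

Write $|\cdot|_j$ for $j$-dimensional volume. For a polytope $M$ and a unit
vector $u$, let $M_u$ be the face on which $\langle u,\cdot\rangle$ is maximal.
If $G$ is a proper face of $L$ of dimension at most $j$, then $D-G\subset B$. So
(\ref{intensity}) and Fubini's theorem give
\begin{equation}\label{average}
\ex\sum_{v\in\Lambda}|(v+G)\cap D|_j=\lambda|D|\,|G|_j.
\end{equation}

The function $\sum_{v\in\Lambda}1_{v+L}$ is almost everywhere constant on $D$.
So its jump across any hyperplane $H$ orthogonal to $u$ is zero. At a point of
$H\cap D$ that lies in no other facet hyperplane of a piece, this says that
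\begin{equation}\label{jump}
\sum_{v\in\Lambda}\big(1_{v+L_u}-1_{v+L_{-u}}\big)=0.
\end{equation}
Thus (\ref{jump}) holds almost everywhere on $H\cap D$. Integrate it over
$H\cap D$, sum over the finitely many $H$ that contain one of these faces, and
take expectations. By (\ref{average}) we get $|L_u|_{d-1}=|L_{-u}|_{d-1}$ for
all $u$. By Minkowski's theorem $-L$ is a translate of $L$.

For $d=2$ the facets are segments, so let $d\ge3$. Let $M=L_u$ be a facet. Then
$M'=L_{-u}$ is a translate of $-M$. On $H$, the left side of (\ref{jump}) is a
signed sum of indicators of $(d-1)$-dimensional polytopes. Let $e$ be a unit
vector orthogonal to $u$. Taking the jump across a $(d-2)$-dimensional plane
$H'\subset H$ orthogonal to $e$, we obtain
$$
\sum_{v\in\Lambda}\big(1_{v+M_e}-1_{v+M_{-e}}-1_{v+M'_e}+1_{v+M'_{-e}}\big)=0
$$
almost everywhere on $H'\cap D$. Integrating, summing over $H'$ and using
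(\ref{average}) gives
$$
|M_e|_{d-2}-|M_{-e}|_{d-2}=|M'_e|_{d-2}-|M'_{-e}|_{d-2}.
$$
Since $M'$ is a translate of $-M$, the right side is minus the left side. So
both vanish, for every $e$. By Minkowski's theorem $M$ is centrally symmetric.

\medskip
\noindent{\em Step 4. At most six facets are parallel to a $(d-2)$-dimensional face.}
This is a version of the angle argument of Venkov and McMullen. Let $G$ be such
a face. The orthogonal projection of $L$ along $G$ is a centrally symmetric
polygon $L^*$. Let its edge vectors be $e_1,\ldots,e_{2m}$ in cyclic order, so
that $e_{j+m}=-e_j$. Different facets parallel to $G$ project onto different
edges. It is therefore enough to show that $m\le3$.

The rays spanned by the $e_j$ divide the plane into $2m$ sectors. The tangent
cone of $L^*$ at a vertex is spanned by $e_{j+1}$ and $-e_j=e_{j+m}$ for some
$j$, so it consists of $m-1$ sectors. At any other boundary point the tangent
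cone is a half-plane, consisting of $m$ sectors.

By (\ref{seen}) there are a realization of $\Lambda$ and $v\in\Lambda$ such that
the relative interior of $v+G$ meets $D$. Choose a point $x$ in this
intersection that lies in no facet hyperplane of any piece, except for those
that contain $v+G$. Every piece that contains $x$ has $x$ on its boundary, since
interiors do not overlap in $D$. Moreover, all its facets through $x$ are
parallel to $G$. Its tangent cone at $x$ is thus the inverse image, under the
projection, of a tangent cone of $L^*$ at a boundary point.

These planar cones cover the plane without overlap, and the one that belongs to
$v+L$ is a vertex cone. Counting sectors gives
$$
2m=\alpha(m-1)+\beta m
$$
for integers $\alpha\ge1$ and $\beta\ge0$. Hence $m$ divides $\alpha$. It
follows that $m(m-1)\le2m$, so $m\le3$. The Venkov--McMullen theorem now
applies.\hfill$\Box$

\subsection{Proof of Theorem \ref{gap}}\label{proofgap}

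First let $A\subset S$ be a finite set of at least two points for which the
infimum is zero. We show that the conclusions of Lemma \ref{cells} hold on $A$,
with $\mu$ uniform on $A$ and a suitable censoring model.

Take censoring models $\cC_i$ and sample sizes $n_i,N_i$ whose distances
$\rho_i$ tend to zero. Multiplying both sample sizes by an integer $r_i$
multiplies the distance by at most $r_i$. Letting $r_i$ grow slowly, we may thus
assume that $n_i\to\infty$.

Let $p_i(\pi)$ be the probability that $\cC_i$ induces the partition $\pi$ of
$A$. Let $I_\pi$ and $h_{n,\pi}$ refer to the censoring model that always uses
$\pi$. Both vanish for the partition $\{A\}$. For the other partitions put
$w_i(\pi)=N_ip_i(\pi)/n_i$. Since $T$ is observed, (\ref{hell}) becomes
$$
\sum_{\pi\ne\{A\}}w_i(\pi)\,n_ih_{n_i,\pi}^2(\theta,a)\to I(\theta,a)/8 .
$$
Here $nh_{n,\pi}^2\to I_\pi/8$, and for each $\pi\ne\{A\}$ there is an $a$ with
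$I_\pi(0,a)>0$. So the $w_i(\pi)$ are bounded. Along a subsequence they converge
to limits $w(\pi)$, and $I=\sum_\pi w(\pi)I_\pi$. By (\ref{informative}),
$c=\sum_\pi w(\pi)$ is positive. Hence (\ref{info}) holds for the censoring
model that uses $\pi$ with probability $w(\pi)/c$, and Lemma \ref{cells}
applies.

Now suppose that the infimum is zero for every finite $A\subset S$. Part (a) of
the lemma for two-point sets gives (\ref{flat}). As before, $k=1_K/|K|$ almost
everywhere for a convex body $K$. Put $L=-K$, take an open ball $D\subset S$ and
let $B=D-\partial L$. Let $x_1,x_2,\ldots$ be distinct and dense in $D$. Write
$A_j=\{x_1,\ldots,x_j\}$ and $A_\infty=\bigcup_jA_j$.

By (\ref{cellid}), for each $j\ge2$ there is a measure $m_j$ on the partitions
$\pi\ne\{A_j\}$ of $A_j$ such that
$$
\int\sum_{C\in\pi}\psi(C)\,m_j(d\pi)=\int\psi\big((v+L)\cap A_j\big)dv
$$
for all test functions. If $(v+L)\cap A_j$ is non-trivial, then $v\in B$. So
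$m_j$ has mass at most $|B|$. We add mass at $\{A_j\}$ to make the total $|B|$,
and normalize. This gives a random partition $\cP_j$ of $A_j$. For $i\le j$ and
every non-trivial subset $C_0$ of $A_i$ it satisfies
\begin{equation}\label{cylinder}
\ex\#\{C\in\cP_j:C\cap A_i=C_0\}=|B|^{-1}\,\big|\{v:(v+L)\cap A_i=C_0\}\big|.
\end{equation}
The left side is the probability that $C_0$ is a cell of the partition induced
on $A_i$.

Along a diagonal subsequence of $j$, the laws of these induced partitions
converge for every $i$. The limits are consistent. By Kolmogorov's theorem they
define a random partition $\cP$ of $A_\infty$, which satisfies (\ref{cylinder})
for all $i$ and $C_0$.

Let $\nu$ put mass $2^{-j}$ at $x_j$. Then $\cB_\nu$ is the space of subsets of
$A_\infty$ with the product topology. The sets $\{C:C\cap A_i=C_0\}$ in
(\ref{cylinder}) form a countable base for its non-trivial part, and any two of
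them are nested or disjoint. So (\ref{cylinder}) implies (\ref{localid}) with
$\lambda=1/|B|$. By Lemma \ref{local}, $K$ is a parallelohedron, contrary to the
assumption.\hfill$\Box$

\subsection{Proof of Theorem \ref{global}}

Clearly (i) implies (ii). Assume (ii). In Section \ref{proofmain} we obtained
the conclusions of Lemma \ref{cells} and (\ref{flat}) without Condition K. Since
now $S-S=\R^d$, we have $k=1_K/|K|$ almost everywhere for a Borel set $K$. The
sets $C_v=v-K$ are non-trivial, and they form a $\sigma$-compact subset of
$\cB_\mu$. By (\ref{cellid}), $\cP$ has non-trivial cells with positive
probability, and almost surely each non-trivial cell is a translate of $-K$. So
$-K$, and therefore $K$, is a tile.

Assume (iii), with tile $K$. Let $\Omega$ be the collection of countable sets
$\Lambda\subset\R^d$ such that
\begin{equation}\label{tiling}
\sum_{v\in\Lambda}1_K(v-x)=1
\end{equation}
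for almost all $x$. It is non-empty and invariant under translations. Since
$|K\cap(K+y)|>0$ for all small $y$, the points of all $\Lambda\in\Omega$ are
separated by a common positive distance. So $\Omega$ is relatively compact in
the vague topology.

It is also closed. Indeed, $\Lambda\in\Omega$ means that
$\sum_{v\in\Lambda}(\varphi*1_K)(v)=\int\varphi$ for every continuous $\varphi$
with compact support. The function $\varphi*1_K$ is continuous. By the
separation, the terms with $\|v\|>r$ contribute at most a constant times
$|\{z\in K:\|z\|>r-r_0\}|$, where $r_0$ depends only on $\varphi$. This tends to
zero uniformly in $\Lambda$, so the identity passes to limits.

By the Markov--Kakutani theorem, the compact space $\Omega$ carries a
translation invariant distribution. Let $T$ have this distribution. The
probability that $T$ satisfies (\ref{tiling}) at a given $x$ does not depend on
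$x$, so it equals one by Fubini's theorem. Taking expectations shows that the
stationary point process $T$ has intensity $1/|K|$.

Let $\phi(x,T)$ be the unique $v\in T$ with $v-x\in K$, and zero if there is no
unique such point. Let $T_0$ have the Palm distribution of $T$. Campbell's
formula gives, for every $x$ and every non-negative Borel function $\chi$,
$$
\ex\chi\big(T,\phi(x,T)\big)=\ex\sum_{v\in T}1_K(v-x)\chi(T,v)
=\int k(v-x)\,\ex\chi(v+T_0,v)\,dv.
$$
Hence for every $F$ the pair $(T,\Delta)$ is distributed as $(V+T_0,V)$, with
$T_0$ independent of $V=X+Z$. This provides the kernels in both directions and
proves (i).\hfill$\Box$

\subsection{Proof of Theorem \ref{cs}}

For uniform $Q$ apply Lemma \ref{transformation} with $K_0=[0,1)^d$ and
$\Gamma={\mathbb Z}^d$.

Conversely, assume asymptotic equivalence for some density $k$. As in Section
\ref{proofmain}, the conclusions of Lemma \ref{cells} hold. By (\ref{cellid}),
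for almost every $v$ the set $C_v$ is either trivial or the intersection of $S$
with one of the $2^d$ orthants at a vertex in $S$. For $t\in S$ write
$O_t=\{x\in S:x\le t\}$, with inequalities read coordinatewise.

Call $p\in\R^d$ a {\em corner} of height $\kappa_p>0$ if
$k(p+z)=\kappa_p1_{[z\ge0]}$ for almost all $z$ near zero. Each corner has a
neighbourhood that contains no other corner. So there are at most countably many
corners.

If $C_v=O_t$, then part (a) of the lemma shows that $v-t$ is a corner of height
$\kappa(v)$. Conversely, let $p$ be a corner. For almost every $t\in S$, the set
$C_{p+t}$ is trivial or an orthant, and it agrees with $O_t$ near $t$. This
forces $C_{p+t}=O_t$.

Let $U\subset S$ be a Borel set. We have shown that, up to a null set,
$$
\{v:\ C_v=O_t\mbox{ for some }t\in U\}=\bigcup_p\,(p+U),
$$
where $p$ runs over the corners. The union is disjoint up to null sets, because
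$C_v$ determines $t$ and hence $p=v-t$. Exactly one cell of $T$ has the form
$O_t$, namely $O_T$. Taking for $\psi$ the indicator of $\{O_t:t\in U\}$ in
(\ref{cellid}), we get
$$
c\,Q(U)=|U|\sum_p\kappa_p.
$$
So $Q$ is a multiple of Lebesgue measure on $S$.\hfill$\Box$

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Bene\v{s}ov\'a, M., Van Es, B. and Tegelaar, P. (2011). Bivariate uniform
deconvolution. arXiv:1101.0935.
\item Blackwell, D. (1953). Equivalent comparisons of experiments. {\em Ann.
Math. Statist.} 24, 265--272.
\item Gill, R.D. and Gr\"unwald, P.D. (2008). An algorithmic and a geometric
characterization of coarsening at random. {\em Ann. Statist.} 36, 2409--2422.
\item Gill, R.D., Van der Laan, M.J. and Robins, J.M. (1997). Coarsening at
random: characterizations, conjectures, counter-examples. In {\em Proceedings of
the First Seattle Symposium in Biostatistics}, 255--294. Springer.
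\item Greenfeld, R. and Tao, T. (2024). A counterexample to the periodic tiling
conjecture. {\em Ann. of Math.} 200, 301--363.
\item Groeneboom, P. and Jongbloed, G. (2025). Nonparametric estimation in
uniform deconvolution and interval censoring. arXiv:2504.14555.
\item Groeneboom, P. and Wellner, J.A. (1992). {\em Information Bounds and
Nonparametric Maximum Likelihood Estimation}. Birkh\"auser.
\item Gruber, P.M. (2007). {\em Convex and Discrete Geometry}. Springer.
\item Kolountzakis, M.N., Lev, N. and Matolcsi, M. (2023). Spectral sets and
weak tiling. arXiv:2209.04540.
\item Le Cam, L. and Yang, G.L. (2000). {\em Asymptotics in Statistics}, second
edition. Springer.
\item McMullen, P. (1980). Convex bodies which tile space by translation. {\em
Mathematika} 27, 113--121.
\item M\"urner, P. (1975). Translative Parkettierungspolyeder und
Zerlegungsgleichheit. {\em Elem. Math.} 30, 25--27.
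\item OpenAI (2026). A translational tile with no fully periodic tiling in
dimension three. Preprint, github.com/openai/math.
\item Pollard, D. (2011). A note on insufficiency and the preservation of Fisher
information. arXiv:1107.3797.
\item Van Es, B. and Graafland, C.E. (2017). Nonparametric kernel density
estimation for univariate current status data. arXiv:1707.00544.
\item Venkov, B.A. (1954). On a class of Euclidean polyhedra (in Russian). {\em
Vestnik Leningrad. Univ. Ser. Mat. Fiz. Him.} 9, 11--31.
\item Zamir, R. and Feder, M. (1996). On lattice quantization noise. {\em IEEE
Trans. Inform. Theory} 42, 1152--1159.
\end{list}

\end{document}
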